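\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\head}[2]{\smallskip\noindent\textbf{#1.} \textit{(#2)}}

\begin{document}
\title{Affine Localizability on Prescribed Flats:\\ Exact Cut Conditions versus Edmonds' Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a generic configuration in $\R^d$, a directed formation is affinely localizable exactly when its graph is $(d+1)$-rooted. This criterion fails for formations arranged in rows or layers. We study what replaces it when each agent lies generically on a prescribed flat of positive dimension and the leaders span $\R^d$. For a recursively defined class of arrangements, including nested flats and parallel flats of equal dimension, we prove a necessary and sufficient cut condition for all directed graphs. For each fixed rational arrangement in this class, it can be tested in deterministic polynomial time. For each fixed rational arrangement containing a pattern that we call a triangle, localizability is instead polynomial-time equivalent to Edmonds' symbolic determinant problem, even if every follower forms an equilibrium unit with its in-neighbors. These two classes cover all arrangements in the plane, all arrangements in any dimension that allow unconstrained agents or consist of hyperplanes, and all arrangements in $\R^3$ except one explicit family. We also show that one prescribed line can separate localizability from stabilizability by static scalar weights, and that a first-order local filter closes this gap.
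\end{abstract}

\section{Introduction}

Affine formation control is an attractive way to maneuver multi-agent systems (MASs), for two reasons: 1) A few leaders can translate, rotate, scale and shear the whole group. 2) The followers only apply linear laws to relative measurements. Both features rest on affine localizability, which means that the leaders determine the followers through local linear relations. A designer therefore faces two questions:
\begin{enumerate}
\item Which sensing graphs are localizable for the intended kind of shape?
\item Can a localizable formation be stabilized?
\end{enumerate}

For generic configurations the answers are known. Localizability and stabilizability are both governed by $(d+1)$-rootedness of the directed graph \cite{lin,xu}. However, designed shapes are seldom generic. Vehicles travel in columns, aircraft keep to altitude layers, and surface vessels share a plane. The relevance of such shapes is noted in \cite{zhao,li}. Zhu, Zhou and Huang \cite{zhu} treat them by means of equilibrium units, which may be collinear or coplanar. They prove that a framework with spanning leaders is localizable if its graph is layerable, that is, acyclic, and every follower forms a unit with its in-neighbors. This condition is only sufficient and excludes all directed cycles. Rootedness cannot take its place, since for such shapes it is neither necessary \cite{zhu} nor sufficient (Section V).

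The closest mathematical results come from rigidity theory. Systems of local affine relations on generic points are described by Whiteley's theorem in scene analysis \cite{whiteley}; see also \cite{gortler}. Recent work studies symmetric scenes \cite{lundqvist} and the liftability of matroids \cite{dewar}. For distance constraints in the plane, Eftekhari \emph{et al.} \cite{eftekhari} characterize rigidity with one prescribed collinear set. Our positive result follows the method of Lov\'asz and Yemini \cite{ly}, developed further in \cite{tanigawa,raz}, which represents constraints as generic hyperplane sections of simpler subspaces. We know of no earlier classification of the arrangements of flats that admit a graph criterion for affine localizability.

This paper takes up that classification. We fix a finite family of flats, called a scaffold, assign each agent to one of them, and place it generically there. The intended collinearities and coplanarities are then present, and accidental ones are excluded. The outcome depends on how the flats meet. Parallel columns, a V shape, stacked layers and a ground plane with free aerial agents all have exact cut conditions. On the three side lines of a triangle, a sensing graph can encode an arbitrary symbolic determinant.

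There are three contributions: 1) For peelable scaffolds, an explicit necessary and sufficient cut condition is proved for all directed graphs with spanning leaders (Theorem 1). 2) For fixed rational scaffolds containing a triangle, localizability is proved equivalent to Edmonds' problem \cite{edmonds}, even under the hypotheses of \cite{zhu} with only layerability removed (Theorem 2). One of the two cases occurs for every planar scaffold, every scaffold that includes $\R^d$ or consists of hyperplanes, and every scaffold in $\R^3$ outside one family, which we leave open (Theorem 3). 3) Localizable formations of integrator chains are shown to be stabilizable with one filter state per follower and coordinate (Theorem 4), whereas static scalar weights can fail.

\section{From Generic Configurations to Scaffolds}

Let $d\ge2$. The agent set $\cV=\{1,\dots,N\}$ is divided into leaders $\cV_l$ and followers $\cV_f$. In a directed graph $\cG$, follower $i$ senses its in-neighbors $\cN_i$. For $i\in\cV_f$ and $S\subseteq\cV_f$, put
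\[
E_i=\{i\}\cup\cN_i,\qquad \partial S=\Big(\bigcup_{i\in S}\cN_i\Big)\setminus S .
\]
Agent $j$ has nominal position $\chi_j\in\R^d$, and $\bar\chi_j=\mathrm{col}\{\chi_j,1\}$. The affine dependencies on $E\subseteq\cV$ form the space
\begin{equation}\label{eq:D}
D(E)=\Big\{w\in\R^N:\ \operatorname{supp}w\subseteq E,\ \sum_jw_j\bar\chi_j=0\Big\}.
\end{equation}
Choosing equilibrium weights for follower $i$ means choosing its Laplacian row $\Omega_i\in D(E_i)$. An edge may receive weight zero. The follower columns of these rows form the square matrix $\Omega_{ff}$. We write $a_+=\max\{a,0\}$.

\subsection{Affine Localizability on a Scaffold}

\head{Definition 1}{Affine localizability \cite{zhao,xu}} The framework $(\cG,\chi)$ is localizable if the rows $\Omega_i\in D(E_i)$ can be chosen with $\Omega_{ff}$ invertible.

\head{Definition 2}{Equilibrium unit \cite{zhu}} A unit is an affinely dependent set of at least three points whose proper subsets are affinely independent. Its dependency is unique up to scale and involves all its points.

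\head{Definition 3}{Scaffold} A scaffold $\cF$ is a finite set of affine flats of positive dimension that together affinely span $\R^d$. It is rational if its flats are defined over $\mathbb Q$. A graph on $\cF$ assigns to each agent a flat of $\cF$, called its type. Agents of type $\R^d$ are free. A placement puts each agent on its flat. A property holds generically if it holds outside a proper algebraic subset of the placements. A unit graph is a graph in which every $E_i$ is generically a unit.

\smallskip
From now on we identify a flat $F$ with the subspace $\operatorname{span}\{\mathrm{col}\{x,1\}:x\in F\}$ of $\R^{d+1}$. Sums, intersections and $\dim$ refer to these subspaces. Thus a line has $\dim=2$, and parallel lines meet at a point at infinity.

\head{Assumption 1}{Spanning leaders} There are $d+1$ leaders, and they are generically affinely independent.

\smallskip
A larger spanning set of leaders reduces to this case. Keep $d+1$ independent leaders and let each remaining leader be a follower that senses exactly these. The new follower matrix is block triangular, with an invertible diagonal block and the old $\Omega_{ff}$ on its diagonal.

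\head{Lemma 1}{Rank condition} At a configuration with $d+1$ affinely independent leaders, $(\cG,\chi)$ is localizable if and only if
\begin{equation}\label{eq:rado}
\dim\sum_{i\in S}D(E_i)\ge|S|\qquad\text{for all }S\subseteq\cV_f .
\end{equation}

\noindent\textit{Proof.} No nonzero dependency is supported on the leaders. Hence $\Omega_{ff}$ is invertible exactly when the full rows $\Omega_i$ are independent. By Rado's theorem \cite{rado}, a finite family of subspaces has independent representatives if and only if every $m$ of them span at least $m$ dimensions. \hfill$\blacksquare$

\smallskip
Generically, each $D(E_i)$ has a basis depending rationally on the placement. The left side of \eqref{eq:rado} therefore has a generic value $r_\cF(S)$, and a graph on $\cF$ is either generically localizable or generically not. To compute $r_\cF$ we use the following theorem of Lov\'asz.

\head{Lemma 2}{Generic hyperplane sections \cite{lovasz,raz}} Let $L_i$, $i\in S$, be finitely many subspaces of $\R^N$. For generic $h\in\R^N$,
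\[
\dim\sum_{i\in S}(L_i\cap h^\perp)=\min_{\Pi}\sum_{P\in\Pi}\Big(\dim\sum_{i\in P}L_i-1\Big)_+,
\]
where $\Pi$ ranges over the partitions of $S$.

\smallskip
The usual statement assumes $L_i\neq0$. Zero subspaces change neither side of the version above.

\subsection{Affine Localizability under a Cut Condition}

\head{Definition 4}{Peelable family} A finite family $\cU$ of subspaces is peelable if one of the following holds:
\begin{enumerate}
\item Every member has $\dim\le1$.
\item $\cU$ is the disjoint union of two nonempty peelable families $\cU'$ and $\cU''$ whose spans meet only in $0$.
\item $W=\bigcap_{U\in\cU}U$ is nonzero, and the family $\cU/W=\{U/W:U\in\cU\}$ is peelable.
\end{enumerate}

For example, parallel flats of equal dimension reach case 1) after one quotient. A nested family is also peelable: take the quotient by its smallest member, split off the resulting zero subspace, and repeat.

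Let $\cU$ be a family obtained from $\cF$ by taking quotients and subfamilies. Keep the agents whose types remain in $\cU$, and give each a generic vector $x_j$ in its member of $\cU$. Define $r_\cU(S)$ as in \eqref{eq:D} and \eqref{eq:rado}, with $x_j$ in place of $\bar\chi_j$ and each $E_i$ restricted to these agents. The index set $S$ is still any subset of $\cV_f$.

\head{Lemma 3}{Rank rules} For $\cU=\cF$ this definition agrees with the earlier one. Moreover:
\begin{enumerate}
\item If all members have $\dim\le1$, then $r_\cU(S)$ can be computed with one fixed spanning vector for each member.
\item If $\cU$ is the disjoint union of $\cU'$ and $\cU''$, whose spans meet only in $0$, then $r_\cU=r_{\cU'}+r_{\cU''}$.
\item If all members contain a subspace $W$ with $\dim W=k$, then
\begin{equation}\label{eq:peel}
r_\cU(S)=\min_\Pi\sum_{P\in\Pi}\big(r_{\cU/W}(P)-k\big)_+ .
\end{equation}
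\end{enumerate}

\noindent\textit{Proof.} See Appendix A.

\head{Theorem 1}{Cut condition} Let $\cF$ be a peelable scaffold, $W=\bigcap_{F\in\cF}F$, and
\[
c(S)=|S|+|\partial S|-r_{\cF/W}(S).
\]
Lemma 3 computes $c(S)$ from the graph, the types and the fixed flats, without using any positions. Under Assumption 1, a graph on $\cF$ is generically localizable if and only if
\begin{equation}\label{eq:cut}
|\partial S|\ \ge\ \dim W+c(S)\qquad\text{for all }\emptyset\ne S\subseteq\cV_f .
\end{equation}
If $\cF$ is fixed and rational, this can be decided in deterministic polynomial time.

\noindent\textit{Proof.} See Appendix B.

\smallskip
In the most common cases $c(S)$ counts clusters. For $Q\subseteq\cV$, form a graph on $Q\cap(S\cup\partial S)$ by joining two agents when they lie in a common $E_i$ with $i\in S$. Let $\kappa_Q(S)$ be its number of connected components.

\head{Corollary 1}{Standard shapes} Condition \eqref{eq:cut} takes the following forms.
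\begin{enumerate}
\item If all agents are free, it is $|\partial S|\ge d+1$.
\item If the agents in $Q$ are free and all others lie on one hyperplane, it is
\begin{equation}\label{eq:ground}
|\partial S|\ge d+\kappa_Q(S).
\end{equation}
\item If the agents form two groups $Q_1,Q_2$ on two distinct hyperplanes, it is
\[
|\partial S|\ge d-1+\kappa_{Q_1}(S)+\kappa_{Q_2}(S).
\]
\item If the flats are translates of an $m$-dimensional subspace $T\subsetneq\R^d$, it is $|\partial S|\ge m+c(S)$. Here $c(S)$ is the dimension of the space of functions on $S\cup\partial S$ that, on each $E_i$ with $i\in S$, are affine in the agent's offset in $\R^d/T$.
\end{enumerate}

\noindent\textit{Proof.} See Appendix B.

\textit{Remark 1.} By Menger's theorem, case 1) is the rootedness condition of \cite{lin,xu}. Condition \eqref{eq:ground} has a physical reading. Each airborne cluster can shear relative to the ground without violating any relation measured within $S$, so each cluster costs one boundary agent. A group that lies on the ground and senses only ground agents needs just $d$ boundary agents.

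\textit{Remark 2.} At a localizable configuration, $\det\Omega_{ff}$ is a nonzero polynomial on $\prod_iD(E_i)$. Each follower can therefore draw its own row independently from any density on $D(E_i)$, and $\Omega_{ff}$ is invertible almost surely. This local construction does not need layers.

\section{Limits of Graph Conditions}

We now show that the restriction on the scaffold in Theorem 1 reflects a real change in the problem.

\subsection{Scaffolds Containing a Triangle}

Edmonds' problem \cite{edmonds} takes a square matrix $M(s)$ whose entries are affine functions of $s_1,\dots,s_m$ with integer coefficients. It asks whether $\det M(s)$ is a nonzero polynomial. Random substitution solves it efficiently, but no deterministic polynomial-time algorithm is known \cite{hirai}. A recent preprint \cite{goel} reports a subexponential one.

\head{Definition 5}{Triangle} Take $A,B,C\in\cF$ and a possibly empty set $K_0$ of auxiliary agents with types in $\cF$. Let $Z=\operatorname{span}\{\bar\chi_j:j\in K_0\}$, and put $A'=A+Z$, $B'=B+Z$, $C'=C+Z$. These data form a triangle if, for generic placements of $K_0$,
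\begin{gather}
C'\subseteq A'+B',\qquad C'\not\subseteq A',\qquad C'\not\subseteq B',\label{eq:T1}\\
\dim C'-\dim(A'\cap B'\cap C')\ge2.\label{eq:T2}
\end{gather}

With $K_0=\emptyset$, the side lines of an ordinary triangle give an example. So do two distinct lines $A,B$ in the plane together with $C=\R^2$.

\head{Theorem 2}{Equivalence with Edmonds' problem} Let $\cF$ be a fixed rational scaffold containing a triangle. Then generic localizability of graphs on $\cF$ satisfying Assumption 1 is equivalent to Edmonds' problem under deterministic polynomial-time many-one reductions. This remains true when the input is restricted to unit graphs.

\noindent\textit{Proof.} See Appendix C.

\textit{Remark 3.} Layerable unit graphs are localizable on every scaffold \cite{zhu}. Theorem 2 shows what happens when layerability is dropped. On a scaffold with a triangle, a graph criterion testable in deterministic polynomial time would put Edmonds' problem in P. Even a complete family of efficiently checkable obstructions, playing the role of small cuts, would give short certificates for all singular symbolic matrices. The theorem concerns criteria on the graph. A given numerical configuration is still easy to test by Remark 2.

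\textit{Remark 4.} Encoding arithmetic in geometry goes back to von Staudt and underlies Mn\"ev's universality theorem \cite{mnev}. Those constructions impose new incidences for every operation. Here the scaffold is fixed and all agents remain generic on it, so the arithmetic must act on displacements. The difficulty is that each addition introduces a fresh generic coefficient. The gadget \eqref{eq:gadget} below cancels that coefficient.

\subsection{Classification of Scaffolds}

In the next theorem, common points and lines may lie at infinity. Call a scaffold in $\R^3$ \emph{exceptional} if it consists of one plane $P$ and a family of coplanar lines through one point of $P$, at least two of which are not contained in $P$.

\head{Theorem 3}{Dichotomy} In each of the following settings, the listed scaffolds are peelable and all the others contain a triangle.
\begin{enumerate}
\item Among scaffolds that include $\R^d$: the nested ones.
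\item Among scaffolds consisting of hyperplanes: the pencils, that is, those whose members share a subspace of codimension two in $\R^{d+1}$.
\item Among non-exceptional scaffolds of lines and planes in $\R^3$:
\begin{enumerate}
\item planes through a common line, with or without that line;
\item lines through a common point;
\item two skew lines;
\item a plane $P$ and a line $m\not\subseteq P$, with or without one line in $P$ through $m\cap P$.
\end{enumerate}
\end{enumerate}

\noindent\textit{Proof.} See Appendix D.

\smallskip
Every planar scaffold falls under 1) or 2), which gives a complete answer for $d=2$.

\head{Corollary 2}{The plane} Fix a rational scaffold in $\R^2$ and suppose Assumption 1 holds. If the scaffold consists of concurrent lines, of parallel lines, or of $\R^2$ and at most one line, generic localizability is characterized by the polynomial-time condition \eqref{eq:cut}. In every other case it is equivalent to Edmonds' problem.

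\section{Maneuver Control of Localizable Frameworks}

This section links the preceding criteria to control. Let the followers obey $p_i^{(n)}=u_i$. Let $p^*(t)$ be an affine image of $\chi$ whose coefficients are polynomials in $t$ of degree less than $n$, and let the leaders follow $p^*$. This is the agent and maneuver model of \cite{zhu}, here with continuous sensing. From relative states, follower $i$ can form the residual
\[
\rho_i=\Big(\frac{d}{dt}+\mu\Big)^{n-1}\sum_{j\in\cN_i}\Omega_{ij}(p_j-p_i).
\]
If $\Omega_{ff}$ is singular, some nonzero displacement of the followers changes no residual. Thus localizability is necessary for any law driven by residuals. For the converse, consider
\begin{equation}\label{eq:law}
\dot\xi_i=-\eta g_i\xi_i+\rho_i,\qquad
u_i=-g_i\big(\rho_i+(\varepsilon-\eta g_i)\xi_i\big),
\end{equation}
with $\xi_i\in\R^d$. The use of local compensators to stabilize integrator networks with an invertible coupling matrix follows Wan \emph{et al.} \cite{wan}.

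\head{Theorem 4}{Stabilization} At any configuration with $\Omega_{ff}$ invertible, there are real gains $g_i$ and constants $\eta,\varepsilon,\mu>0$ such that \eqref{eq:law} makes $p_f-p_f^*$ converge exponentially to zero.

\noindent\textit{Proof.} We treat one spatial coordinate and write $L=\Omega_{ff}$, $e=p_f-p_f^*$ and $\zeta=(d/dt+\mu)^{n-1}e$. Then $e^{(n)}=u$ and $\rho=L\zeta$.

Choose $\eta>0$ so small that $\operatorname{Re}\big(\lambda/(\lambda+\eta)\big)>0$ for every eigenvalue $\lambda$ of $L$. The leading principal minors of $L+\eta I$ are monic polynomials in $\eta$, so we may also take them all nonzero. A real matrix with nonzero leading principal minors can be given positive eigenvalues by a real diagonal left multiplier \cite{ballantine}. Let $\Gamma=\operatorname{diag}\{g_i\}$ be such a multiplier for $L+\eta I$.

1) For $n=1$, the closed-loop characteristic polynomial is
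\[
\Delta_\varepsilon(s)=\det\big(s^2I+s\Gamma(L+\eta I)+\varepsilon\Gamma L\big).
\]
As $\varepsilon\to0^+$, half of its roots tend to the eigenvalues of $-\Gamma(L+\eta I)$. Also,
\[
\varepsilon^{-|\cV_f|}\Delta_\varepsilon(\varepsilon z)\to\det\Gamma\,\det\big(z(L+\eta I)+L\big).
\]
Hence the other roots are $\varepsilon\big(-\lambda/(\lambda+\eta)+o(1)\big)$. For small $\varepsilon$, all roots have negative real part.

2) For general $n$, we have $\dot\zeta=u+v$, where $v$ is the output of a system with input $\zeta$, states $e,\dots,e^{(n-2)}$ and transfer function
\[
\mu\,\varphi(s/\mu),\qquad \varphi(s)=s-\frac{s^n}{(s+1)^{n-1}} .
\]
This system is proper, all its eigenvalues equal $-\mu$, and its $H_\infty$ norm is $\mu\|\varphi\|_\infty$. It is connected in feedback with the stable loop of part 1), which does not depend on $\mu$. The small-gain theorem gives exponential stability for small $\mu$. \hfill$\blacksquare$

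\textit{Remark 5.} The law \eqref{eq:law} runs without communication. Its gains are computed beforehand from the whole matrix $\Omega_{ff}$.

\section{Examples}

Both examples use the planar scaffold $\{H,\R^2\}$, where $H$ is a line. The leaders are $q,r\in H$ and a free agent $t$. Every $E_i$ has two free agents and two agents on $H$, so both graphs are unit graphs.

\textit{Example 1. (Rootedness is not sufficient)} Take free followers $a,b,t'$ and a follower $p\in H$, with
\begin{align*}
\cN_{t'}&=\{q,r,t\},&\cN_p&=\{q,t,t'\},\\
\cN_a&=\{b,q,r\},&\cN_b&=\{a,p,q\}.
\end{align*}
Every follower is reached from the leaders by three paths that share only their endpoint. For $S=\cV_f$, however, $|\partial S|=3$ and the free agents form two clusters, $\{a,b\}$ and $\{t,t'\}$. Thus \eqref{eq:ground} fails, and $a,b$ can shear undetected. The only collinear triple, $\{p,q,r\}$, is not contained in any unit.

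\textit{Example 2. (Static weights are not sufficient)} For $j=1,2$, take free followers $a_j,b_j$ and a follower $p_j\in H$, with
\begin{gather*}
\cN_{a_j}=\{b_j,p_{3-j},q\},\qquad \cN_{b_j}=\{a_j,q,r\},\\
\cN_{p_j}=\{b_j,t,q\}.
\end{gather*}
Every row annihilates the signed distance from $H$. Hence the principal block of $\Omega_{ff}$ on $\{a_j,b_j\}$ is singular. Apart from the two 2-cycles on these pairs, the only directed cycle is
\[
a_1\to b_1\to p_1\to a_2\to b_2\to p_2\to a_1 .
\]
So $\det\Omega_{ff}$ is, up to sign, the product of the weights on this cycle, and the graph is generically localizable. Deleting any follower breaks the cycle and leaves a singular block intact. All $5\times5$ principal minors therefore vanish. The coefficient of $s$ in $\det(sI+\Omega_{ff})$ is then zero, and $\dot e=-\Omega_{ff}e$ is not asymptotically stable for any equilibrium weights. The law \eqref{eq:law} stabilizes this formation.

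\section{Conclusion}

For agents placed generically on prescribed flats, the nature of the localizability problem depends on how the flats meet. Peelable scaffolds admit an exact cut condition that extends rootedness and allows arbitrary cycles. Rational scaffolds with a triangle make the problem equivalent to Edmonds' problem. The alternative is exhaustive in the plane, for hyperplane scaffolds, and whenever free agents are allowed. The exceptional family in $\R^3$ and the remaining scaffolds in higher dimensions are not classified here.

\appendices
\section{Proof of Lemma 3}

Multiplying $x_j$ by a nonzero scalar divides the $j$th coordinate of every dependency by that scalar. This is an invertible change of coordinates in $\R^N$, so it preserves all ranks. A generic vector of the subspace associated with a flat is a nonzero multiple of a generic $\bar\chi_j$. This proves the first assertion, and the same observation proves rule 1).

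For rule 2), a linear combination of the $x_j$ vanishes exactly when its $\cU'$ part and its $\cU''$ part both vanish. Every $D(E_i)$ thus splits along the same two complementary sets of coordinates, and the ranks add.

For rule 3), the case $k=0$ follows from subadditivity of rank. Let $k=1$. Choose a complement of $W$ and write $x_j=(x_j',h_j)$, where $h_j$ is the coordinate along $W$. Since every member contains $W$, the vector $h=(h_j)$ varies freely and independently of the $x_j'$. If $D'$ denotes dependencies of the $x_j'$, then
\[
D(E_i)=D'(E_i)\cap h^\perp .
\]
Fix generic $x'$ and apply Lemma 2. Formula \eqref{eq:peel} then holds for almost all $(x',h)$, so it gives the generic rank.

For $k\ge2$, apply the case $k=1$ to a line of $W$ and use induction in the quotient. This gives
\[
r_\cU(S)=\min_\Pi\sum_{P\in\Pi}\Big(\min_{\Pi_P}\sum_{R\in\Pi_P}a_R-1\Big)_+,
\]
where $\Pi_P$ ranges over the partitions of $P$ and $a_R=(r_{\cU/W}(R)-k+1)_+$. Taking every $\Pi_P$ trivial bounds this expression above by the right side of \eqref{eq:peel}. The opposite bound follows from $(\sum a_R-1)_+\ge\sum(a_R-1)_+$, because the sets $R$ together partition $S$. \hfill$\blacksquare$

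\section{Proofs of Theorem 1 and Corollary 1}

Put $k=\dim W$. By Lemma 1, generic localizability means $r_\cF(S)\ge|S|$ for all $S$. We claim that this is equivalent to
\begin{equation}\label{eq:surplus}
r_{\cF/W}(S)\ge|S|+k\qquad\text{for all }S\neq\emptyset .
\end{equation}
If $r_\cF(S)\ge|S|\ge1$, the one-part partition in \eqref{eq:peel} gives \eqref{eq:surplus}. Conversely, \eqref{eq:surplus} makes the term of each part $P$ in \eqref{eq:peel} at least $|P|$. By the definition of $c$, \eqref{eq:surplus} is exactly \eqref{eq:cut}.

For the algorithm we use two standard facts \cite{frank,schrijver}. Given an oracle for an integer-valued submodular function $f$, both $\min_Sf(S)$ and the partition minimum $\min_\Pi\sum_{P\in\Pi}f(P)$ can be computed in deterministic polynomial time.

Each $r_\cU$ is submodular, since it is the dimension of a sum of subspaces. Rule 1) is evaluated by Gaussian elimination over $\mathbb Q$, and rule 2) by addition. Rule 3) is evaluated as $k$ successive steps with $k=1$. In each step, discard the indices whose rank in the quotient is zero, and apply the partition algorithm to the quotient rank minus one. The depth of this recursion depends only on $\cF$, so it yields a polynomial-time oracle for $r_\cF$. Finally, test whether $\min_S(r_\cF(S)-|S|)=0$. This proves Theorem 1.

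For the corollary, let $x_j$ be the image of $\bar\chi_j$ in $\R^{d+1}/W$. Taking annihilators shows that $c(S)$ is the dimension of the space of functions $y$ on $S\cup\partial S$ with the following property: for each $i\in S$, some linear functional $f_i$ satisfies $y_j=f_i(x_j)$ for all $j\in E_i$. We may rescale the $x_j$.

In case 1), $k=d+1$ and all $x_j=0$, so $c=0$. In case 2), $k=d$, and we may take $x_j=1$ on $Q$ and $x_j=0$ elsewhere. Then $y$ vanishes outside $Q$ and is constant on each cluster, so $c=\kappa_Q$. In case 3), $k=d-1$, and the two groups give two independent vectors. Then $y$ is constant on each cluster of either group, with no further restriction. In case 4), $W=T\times\{0\}$, and $x_j$ is the homogeneous offset of the flat of agent $j$. \hfill$\blacksquare$

\section{Proof of Theorem 2}

The generic affine independence of at most $d+2$ agents depends only on their types. Since $\cF$ is fixed, it can be read from a finite table.

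\textit{Reduction to Edmonds' problem.} Parametrize each agent's flat affinely over $\mathbb Q$. For each $i$, choose a maximal generically independent subset of $E_i$. Expressing the remaining points through this subset gives a generic basis of $D(E_i)$. By Cramer's rule, its entries can be taken to be polynomials of bounded degree in a bounded number of parameters. Let $\Omega_i$ be a combination of these vectors with new indeterminate coefficients. The graph is generically localizable exactly when $\det\Omega_{ff}$ is a nonzero polynomial.

In the system $\Omega_{ff}y=0$, build each product of a monomial and an unknown one factor at a time. Each step adds one unknown and its defining equation. After clearing denominators, the result is a square system of polynomial size and equal nullity whose coefficients are affine in the indeterminates. This is an instance of Edmonds' problem.

\textit{Reduction from Edmonds' problem.} We start from the square system $M(s)y=0$ and transform it in five steps.

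\smallskip
\noindent\textit{Step 1. (Mixing equations)} Add an unknown $o$ with the equation $o=0$. Compute the entries of $M(s)y$ by additions, subtractions and multiplications by single variables, using repeated doubling for integer coefficients. Give each intermediate value a new unknown and its defining equation, and set the final values to zero. We obtain a square system of polynomial size and equal nullity. All its equations have one of the forms
\[
w=0,\qquad w=s_ju,\qquad w=u+v .
\]
Introduce one more variable $s_0$. For $0\le j\le m$, let $\mathrm{Mix}_j(u,v;w)$ denote the equation
\[
w=s_ju+(1-s_j)v .
\]
Replace $w=s_ju$ by $\mathrm{Mix}_j(u,o;w)$. Replace $w=u+v$ by
\[
\mathrm{Mix}_0(u',o;u),\quad \mathrm{Mix}_0(o,v';v),\quad \mathrm{Mix}_0(u',v';w),
\]
with two new unknowns $u',v'$. For $s_0\ne0,1$, the first two equations determine $u'$ and $v'$, and the third becomes $w=u+v$. The system remains square, with the same generic nullity.

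\smallskip
\noindent\textit{Step 2. (Three-term equations)} A three-term system has unknowns of three sorts, $A$, $B$ and $C$. Each unknown $\gamma$ of sort $C$ has its own independent parameter $t_\gamma$. Every equation either sets one unknown to zero or reads
\begin{equation}\label{eq:three}
\gamma=\alpha+t_\gamma\beta ,
\end{equation}
with $\alpha,\beta,\gamma$ of sorts $A,B,C$, respectively.

Give sort $A$ to all unknowns of Step 1. Add an unknown $\beta_o$ of sort $B$ and unknowns $\gamma_*,\gamma_0,\dots,\gamma_m$ of sort $C$, and set each of them to zero. Call the parameters of the latter $t_*,t_0,\dots,t_m$, and substitute $s_j=t_j/t_*$.

For each equation $\mathrm{Mix}_j(u,v;w)$, introduce four new unknowns: $\alpha$ of sort $A$, $\beta$ and $\beta'$ of sort $B$, and $\gamma$ of sort $C$. Replace that equation by the five equations
\begin{equation}\label{eq:gadget}
\begin{gathered}
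\gamma=v+t_\gamma\beta_o,\quad \gamma=u+t_\gamma\beta,\quad \gamma=w+t_\gamma\beta',\\
\gamma_j=\alpha+t_j\beta,\qquad \gamma_*=\alpha+t_*\beta' .
\end{gathered}
\end{equation}
For nonzero parameters, the first four give
\[
\gamma=v,\quad \beta=\frac{v-u}{t_\gamma},\quad \beta'=\frac{v-w}{t_\gamma},\quad \alpha=-t_j\beta .
\]
The fifth becomes $t_*(v-w)=t_j(v-u)$. The parameter $t_\gamma$ has cancelled, and what remains is $\mathrm{Mix}_j(u,v;w)$. The ratios $t_j/t_*$ are algebraically independent. We have therefore built a square three-term system $\Sigma(t)$ that is generically nonsingular if and only if $\det M\not\equiv0$.

\smallskip
\noindent\textit{Step 3. (Two reference functionals)} Take a triangle as in Definition 5 and put $Y=A'+B'$. Let $K_A$ consist of $K_0$, of $\dim A$ new agents of type $A$, and of $\dim Y-\dim A'-1$ new agents of type $B$. The last number is nonnegative by \eqref{eq:T1}. Since $B$ maps onto $Y/A'$, the set $K_A$ generically spans a hyperplane of $Y$ containing $A'$, and this hyperplane is generic among those containing $A'$. Let $\ell_A$ be a functional on $Y$ with that kernel. Define $K_B$ and $\ell_B$ symmetrically. Then
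\[
\ell_A|_{A'}=0,\quad \ell_A|_B\ne0,\qquad \ell_B|_{B'}=0,\quad \ell_B|_A\neq0 .
\]

We claim that $\ell_A$ and $\ell_B$ are generically independent on $C$. Up to scale, their restrictions to $C'$ are independently chosen generic elements of the annihilators of $A'\cap C'$ and $B'\cap C'$ in the dual of $C'$. Both annihilators are nonzero by \eqref{eq:T1}. Their sum is the annihilator of $A'\cap B'\cap C'$, which has dimension at least two by \eqref{eq:T2}. The two restrictions are thus independent. Both functionals vanish on $Z$, so they are independent on $C$. In particular, $\ell_A/\ell_B$ is a nonconstant function on the flat $C$.

\smallskip
\noindent\textit{Step 4. (Realization by units)} Choose $d+1$ generically independent leaders, which is possible because $\cF$ spans. We consider scalar functions $y$ on the agents that vanish on the leaders, and write $f(j)$ for $f(\bar\chi_j)$.

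Suppose that $j\notin T$ and that $\bar\chi_j$ lies generically in the span of the agents in $T$. To \emph{attach} $j$ to $T$, choose a minimal subset of $T$ whose span generically contains $\bar\chi_j$, and impose on $y$ the dependency of this subset together with $j$. Distinct agents generically have distinct positions, so this set is a unit. If $y$ agrees on $T$ with a linear functional $f$, the new equation says exactly that $y_j=f(j)$.

Create followers and units as follows.
\begin{enumerate}
\item Attach each agent of $K_A\cup K_B$ to the leaders. This forces $y=0$ on $K_A\cup K_B$.
\item For each unknown $\alpha$ of sort $A$, create a set $P_\alpha$ of $\dim A$ agents of type $A$, with a distinguished head $p$. Attach every other agent of $P_\alpha$ to $K_B\cup\{p\}$, which spans $Y$. With $\alpha:=y_p/\ell_B(p)$, these equations say that $y=\alpha\ell_B$ on $P_\alpha$.
\item For each unknown $\beta$ of sort $B$, create a set $Q_\beta$ of $\dim B$ agents of type $B$ in the same way, using $K_A$. Then $y=\beta\ell_A$ on $Q_\beta$.
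\item For each unknown $\gamma$ of sort $C$, create one agent $z_\gamma$ of type $C$, which is its head. Put $\gamma:=y_{z_\gamma}/\ell_B(z_\gamma)$.
\item For each equation setting an unknown to zero, attach its head to the leaders.
\item For each equation \eqref{eq:three}, attach $z_\gamma$ to $K_0\cup P_\alpha\cup Q_\beta$.
\end{enumerate}

The set in 6) spans $Y\supseteq C$, and on it $y$ agrees with $\alpha\ell_B+\beta\ell_A$. That unit therefore imposes
\[
\gamma=\alpha+t_\gamma\beta,\qquad t_\gamma=\ell_A(z_\gamma)/\ell_B(z_\gamma).
\]
Items 1)--3) contain one equation for each follower that is not a head, and they determine these values from the values at the heads. Items 5) and 6) then impose exactly $\Sigma(t)$ on the heads. Hence the number of units equals the number of followers, and the unit equations have the same nullity as $\Sigma(t)$.

Once $K_A\cup K_B$ is placed generically, each $t_\gamma$ is a nonconstant rational function of a different agent's position. A nonzero polynomial in $t$ is therefore nonzero at generic placements. So the unit equations are generically nonsingular if and only if $\det M\not\equiv0$.

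\smallskip
\noindent\textit{Step 5. (Assigning units to followers)} Search for a perfect matching between units and followers in which each follower belongs to its unit. If one exists, let each follower sense the other agents of its unit. This is a unit graph. Every possible $\Omega_{ff}$ is the matrix of Step 4, up to the order and scaling of its rows. The graph is thus generically localizable exactly when $\det M\not\equiv0$.

If there is no such matching, every term of the determinant in Step 4 vanishes, so $\det M\equiv0$. In this case output a fixed negative instance: the leaders together with $\dim A+1$ followers of type $A$ that sense exactly one another. It is a unit graph, and all its rows are proportional.

Every set used in an attachment has size bounded in terms of $\cF$, so the whole construction takes polynomial time. \hfill$\blacksquare$

\section{Proof of Theorem 3}

Unless stated otherwise, $K_0=\emptyset$.

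\textit{Setting 1).} Nested families are peelable. Otherwise take incomparable $A,B\in\cF$ and let $C$ be the whole space. Let $K_0$ consist of $d+1-\dim(A+B)$ free agents, so that $\R^{d+1}=(A+B)\oplus Z$. Then $A'$ and $B'$ are proper subspaces whose sum is $\R^{d+1}$. Their intersection therefore has codimension at least two, and we have a triangle.

\textit{Setting 2).} For a pencil, the quotient by the common subspace leaves members with $\dim=1$. Otherwise take distinct $A,B\in\cF$ and a member $C\not\supseteq A\cap B$. Then $A+B=\R^{d+1}$, and $A\cap B\cap C$ has codimension two in $C$.

\textit{Setting 3).} Families a) and b) reach case 1) of Definition 4 after one quotient. Family c) splits into two single members. In family d), take the quotient by $m\cap P$. The image of $m$ then splits off, and the rest is nested. Thus all four families are peelable.

Now suppose that $\cF$ contains no triangle. We show that it is listed or exceptional. Triangles are written as $(A,B,C)$.

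\textit{Case 1: $\cF$ has two planes $P_1,P_2$.} By the argument for setting 2), all its planes contain $\ell=P_1\cap P_2$. A line $m\ne\ell$ fails to lie in one of $P_1,P_2$, say $P_2$. If $m\in\cF$, then $(m,P_2,P_1)$ is a triangle. Hence $\cF$ is of type a).

\textit{Case 2: $\cF$ has no plane.} Two skew lines form a triangle with any third line. So if a skew pair exists, $\cF$ is of type c). Otherwise the lines meet pairwise, and are therefore concurrent or coplanar. Since they span $\R^3$, $\cF$ is of type b).

\textit{Case 3: $\cF$ has exactly one plane $P$.} Some line $m\in\cF$ is not contained in $P$. Put $O=m\cap P$, and suppose that a line $m'\in\cF$ misses $O$. If $m'\not\subseteq P$, then $(P,m,m')$ is a triangle. If $m'\subseteq P$, then $m$ and $m'$ are skew, and $(m,m',P)$ is a triangle. Thus all lines pass through $O$.

Two lines $m',m''\subseteq P$ would give the triangle $(m',m'',P)$, so at most one line lies in $P$. If $m$ is the only line outside $P$, then $\cF$ is of type d). Otherwise $\cF$ is exceptional, provided that its lines are coplanar.

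Suppose they are not. Choose three non-coplanar lines $m_1,m_2,m_3$, labeled so that $m_3\not\subseteq P$. Let $K_0$ be one agent of type $m_3$, and take $(A,B,C)=(m_1,m_2,P)$. Generically, $Z$ lies neither in $P$ nor in $m_1+m_2$. Hence $C'=A'+B'=\R^4$, while $\dim A'=\dim B'=3$ and $\dim(A'\cap B')=2$. This is a triangle, a contradiction. \hfill$\blacksquare$

\end{document}
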